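\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bt}{\boldsymbol{\theta}}
\allowdisplaybreaks

\begin{document}

\title{Massive MIMO with One-Pass Finite-Precision Receivers: Capacity Within a Constant Gap and Its Exact Decay Under Power Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rounding errors accumulate when a massive multiple-input-multiple-output (MIMO) receiver combines its antennas. In this paper, we ask how much of the resulting rate loss remains when the codes, the number format and the algorithm are all optimized. We consider an uplink with $M$ antennas, $K\le M$ users, signal-to-noise ratio $\rho$, and i.i.d.\ Rayleigh fading known at the receiver. The receiver reads the antennas once, in a fixed order, and carries $b$ nats per user and channel use from each antenna to the next. It is otherwise arbitrary. First, we show that the Shannon sum capacity per user is always within a universal constant of $\min\{b,\ln(1+\rho M\min\{1,b/\ln(M/K)\})\}$. Then we fix $\Gamma=\rho M$ and let $M/K\to\infty$. The full-precision capacity is retained if and only if $b\ge(1-o(1))\ln(M/K)$. At any fixed $b$, the capacity per user is $(1+o(1))\sqrt{\Gamma b/\ln(M/K)}$ nats. This rate is achieved by a tensor-power modulation with decision-directed combining. Finally, we show that the largest gap between capacity and the cut-set bound is $(1+o(1))\ln\ln(M/K)$ nats per user. For one user, the downlink exceeds the uplink by at least this amount at suitable $\rho$ and $b$.
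\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} base station (BS) with $M$ antennas and accurate channel knowledge allows its users to cut their power in proportion to $1/M$ while keeping a fixed rate \cite{ngo}. This array gain comes from adding $M$ weak observations. The hardware that forms the sum must be inexpensive, so it matters how accurate that hardware has to be.

At the analog front end, little accuracy is needed. Low-resolution converters make errors that largely average out across the array \cite{jacobsson}. The arithmetic behaves differently, because a running sum is rounded again after every addition \cite{higham}. Fang \textit{et al.} \cite{fang} analyzed this effect for maximal ratio combining (MRC) and zero-forcing in floating-point arithmetic. Their uplink rate bounds tend to zero as $M$ grows at fixed precision, whereas their single-user downlink bound does not. They also proposed a mixed-precision architecture that reduces the loss. Repeated quantization arises in the same way in radio stripes \cite{shaik} with links of finite rate \cite{ranjbar}.

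These works evaluate particular receivers. For arbitrary receivers and codes, the standard benchmark is the cut-set bound. It is achievable within a gap linear in the number of nodes \cite{lim}, and within a gap logarithmic in the depth for certain layered networks \cite{kolte}. It is strictly loose for the Gaussian primitive relay channel \cite{wuozgur,bai}. Those converses concern one quantization step and do not capture accumulation over many steps.

Accumulation has been quantified in source coding and in statistics. Yang \textit{et al.} \cite{yang} bounded the rates needed to compute a Gaussian sum over a tree, tightly in the limit of zero distortion. Braverman \textit{et al.} \cite{bgw} proved a logarithmic information bound for computing a majority in one pass. Closest to our work, Wu \textit{et al.} \cite{wwd} found, up to constant factors, the minimax risk of estimating a Gaussian mean in one pass with limited memory. Their converse bounds the Fisher information of the memory. This does not by itself bound capacity. Fisher information describes infinitesimal changes of the input, whereas a codebook is discrete, and a receiver that knows it can decode parts of the message or store hashes of them.

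Two questions therefore remain. How does the Shannon capacity depend on the word length? And is the decay found in \cite{fang} ever unavoidable? In this paper, we answer both for receivers that read the antennas once, in a fixed order, under i.i.d.\ Rayleigh fading known at the BS. Let $K$ be the number of users, $\rho$ the signal-to-noise ratio (SNR), $b$ the word length per user, and $C$ the sum capacity. The contributions are the following.
\begin{itemize}
\item \textbf{Capacity within a constant gap.} For all $M\ge K$, $\rho$ and $b$,
\[
\frac CK=\min\left\{b,\ \ln\left(1+\rho M\min\left\{1,\frac{b}{\ln(M/K)}\right\}\right)\right\}+O(1),
\]
with a universal constant (\textit{Theorem}~\ref{th:gap}). Thus a short word acts like a smaller array. It follows that the cut-set bound can be loose by an unbounded amount, even for one user.
\item \textbf{Sharp word-length threshold.} Let $\Gamma=\rho M$ be fixed and $M/K\to\infty$. The full-precision capacity is retained if and only if $b\ge(1-o(1))\ln(M/K)$. The capacity per user vanishes if and only if $b=o(\ln(M/K))$ (\textit{Theorem}~\ref{th:threshold}).
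\item \textbf{Exact decay at fixed precision.} In the same limit with $b$ fixed, $C\sim K\sqrt{\Gamma b/\ln(M/K)}$ nats (\textit{Theorem}~\ref{th:exact}). The converse rests on a new inequality that passes from Fisher information to mutual information for arbitrary codebooks. The matching transceiver sends tensor powers of a Gaussian vector and adapts its combiner to its own tentative decisions.
\end{itemize}

\textit{Organization:} Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:upper} derives the upper bound, and Sec.~\ref{sec:design} constructs two transceivers. Sec.~\ref{sec:results} combines them into the capacity theorems, and Sec.~\ref{sec:con} concludes. The longer proofs are in the appendices.

\textit{Notation:} Information and word length are measured in nats. The Euclidean norm is $|\cdot|$. For real random vectors, $\langle X,Y\rangle=\E X^TY$, $\|X\|^2=\E|X|^2$, and $\mmse(X|U)=\|X-\E[X|U]\|^2$. The positive part of a Hermitian matrix is $(\cdot)_+$. The path of a process up to time $t$ is $Y_{[0,t]}$. We write $f\sim g$ if $f/g\to1$.

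\section{System Model}\label{sec:model}
\subsection{System Description}
A BS with $M$ antennas serves $K\le M$ single-antenna users. It receives
\begin{equation}
\mathbf z[t]=\sqrt\rho\,\mathbf H[t]\mathbf x[t]+\mathbf n[t],\qquad t=1,\dots,n.
\end{equation}
All entries of $\mathbf H[t]\in\mathbb C^{M\times K}$ and $\mathbf n[t]\in\mathbb C^M$ are $\mathcal{CN}(0,1)$ and independent, also across $t$. The BS knows $\mathbf H=(\mathbf H[t])_{t\le n}$ and the users do not. The users have independent messages, and every codeword has energy at most $n$. Let $\mathbf z_m\in\mathbb C^n$ collect the samples of antenna $m$.

\subsection{Finite-Precision Receivers}
\begin{definition}[\textit{One-pass receiver with word length $b$}]\label{def:rx}
Starting from a constant $S_0$, the receiver computes
\begin{equation}
S_m=f_m(S_{m-1},\mathbf z_m,\mathbf H,\omega),\qquad m=1,\dots,M,
\end{equation}
where each $S_m$ takes at most $e^{nKb}$ values and $\omega$ is independent randomness. The maps $f_m$ are arbitrary measurable maps and may depend on the codebooks. The messages are decoded from $(S_M,\mathbf H,\omega)$. The capacity $C$ is the supremum of the sum rates achievable with vanishing average error probability as $n\to\infty$.
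\end{definition}

\textit{Definition}~\ref{def:rx} includes every algorithm that accumulates antenna by antenna in registers of total length $Kb$ per channel use. Examples are recursive, blocked, compensated and mixed-precision summation of $\mathbf H[t]^H\mathbf z[t]$, followed by any detector. It also allows joint compression across channel uses, so it describes a daisy chain with links of rate $Kb$. It excludes algorithms that return to an earlier antenna with information from a later one.

Throughout, we put
\begin{equation}
L=M/K,\qquad \ell=\ln L,\qquad \Gamma=\rho M,\qquad \alpha=b/\ell,\qquad \phi=\min\{1,\alpha\},
\end{equation}
with $\phi=1$ if $L=1$. The cut-set bound on the sum rate is
\begin{equation}\label{eq:cs}
C\le C_{\rm cs}:=\min\{Kb,\ \E\ln\det(\mathbf I+\rho\mathbf H[1]^H\mathbf H[1])\}\le K\min\{b,\ln(1+\Gamma)\}.
\end{equation}

\subsection{Preliminaries}
We use four standard facts, often conditionally. In the first two, $X\in\mathbb R^d$ is bounded and $B$ is an independent standard Brownian motion.

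\textit{(P1) Gaussian channel with feedback \cite{kzz}.} Let $dY_t=\varphi_t\,dt+\epsilon^{-1/2}dB_t$ on a finite interval, where $\varphi_t$ is a function of $(X,Y_{[0,t]})$ and $\int\|\varphi_t\|^2dt<\infty$. Then $I(X;Y)=\frac\epsilon2\int\mmse(\varphi_t|Y_{[0,t]})\,dt$.

\textit{(P2) Information and estimation \cite{gsv}.} We call $V_s=sX+B_s$ an observation of \emph{precision} $s$. Then $\frac d{ds}I(X;V_s)=\frac12\mmse(X|V_s)$. In particular, $I(X;V_s)\le\frac s2\|X-\E X\|^2$. Also $\mmse(X|V_s)\le d/s$, and the precisions of independent observations add.

\textit{(P3) Mehler's formula \cite{janson}.} Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\varrho\mathbf I$. If $f=\sum_{p\ge0}f_p$ is the expansion of a square-integrable function by Hermite degree, then $\E[f(G)|G']=\sum_p\varrho^pf_p(G')$.

\textit{(P4) Wishart matrices \cite{tv}.} Let $\mathbf G$ be the $K\times K$ Gram matrix of the channel to $N\ge K$ antennas. Then $\E\mathbf G=N\mathbf I$, and each entry of $(\mathbf G-N\mathbf I)\mathbf x$ has second moment $N|\mathbf x|^2$ for fixed $\mathbf x$. With $\Psi$ the digamma function,
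\[
\E\ln\det\mathbf G=\sum_{i=0}^{K-1}\Psi(N-i)\ge K(\ln N-2),
\]
since $\Psi(j)\ge\ln j-1$ and $\prod_{i<K}(N-i)\ge(N/e)^K$.

\section{Upper Bound for Arbitrary One-Pass Arithmetic}\label{sec:upper}
We first bound the sensitivity of the state to a small shift of its inputs. We then convert this local bound into one that holds for every codebook.

\subsection{Accumulation Along the Array}
The next lemma is a form of the Fisher information bound of \cite{wwd}. We need it with half of their leading constant and without their additive dimension term. The proof sums an information measure of the kind introduced in \cite{bgw}.

\begin{lemma}[\textit{Sensitivity of the state}]\label{lem:fisher}
Let $Z_1,\dots,Z_k$ be independent $\mathcal N(0,\mathbf I_d)$ vectors. Let $S_i=f_i(S_{i-1},Z_i)$, where $S_0$ is constant and each $S_i$ takes at most $e^A$ values. For every integer $h\ge2$,
\begin{equation}
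F:=\big\|\E[Z_1+\dots+Z_k\,|\,S_k]\big\|^2\le\frac{2A(k+h)}{\ln h}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Set $S_t=S_k$ for $t>k$. For $i\le\min\{t,k\}$, let $u_{i,t}=\E[Z_i|Z_{<i},S_t]$. A law with mean $u$ has divergence at least $|u|^2/2$ from $\mathcal N(0,\mathbf I_d)$. Hence, for each $t$,
\begin{equation}\label{eq:budget}
\sum_i\|u_{i,t}\|^2\le2\sum_iI(Z_i;S_t|Z_{<i})\le2A.
\end{equation}
Conditioning also on $Z_{>t}$ does not change $u_{i,t}$, and $S_k$ is a function of $(S_t,Z_{>t})$. Therefore $\E[u_{i,t}|S_k]=\E[Z_i|S_k]$. Moreover, $u_{i,t}$ is a function of $Z_{\le t}$ with $\E[u_{i,t}|Z_{<i}]=0$. So $u_{i,t}$ and $u_{i',t'}$ are orthogonal when $t<i'$.

Fix a lag $j\le h$ and group the indices $i$ by their residue modulo $j$. Within each group the vectors $u_{i,i+j-1}$ are orthogonal, so
\[
F\le\Big\|\sum_{i\le k}u_{i,i+j-1}\Big\|^2\le j\sum_{i\le k}\|u_{i,i+j-1}\|^2.
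\]
Divide by $j$ and sum over $j\le h$. Each pair $(i,t)$ occurs at most once and has $t<k+h$. Then \eqref{eq:budget} gives $F\ln h\le2A(k+h)$.
\end{IEEEproof}

\subsection{From Fisher Information to Arbitrary Codebooks}
Call a kernel $q(s|y)$ from $\mathbb R^d$ to a finite set \emph{$F$-regular} if each $q(s|\cdot)$ is positive and smooth with bounded derivatives, and $\sum_s|\nabla q(s|y)|^2/q(s|y)\le F$ for every $y$.

\begin{lemma}[\textit{Effect of side information}]\label{lem:key}
Let $X\in\mathbb R^d$ be bounded and let $\mmse(X|U)\le\mathcal E$. Let $W^1,\dots,W^J$ be standard Brownian motions and $r_1,\dots,r_J$ be uniform on $[0,1/4]$, all independent of each other and of $(X,U)$. For $j=1,\dots,J$, draw $S_j$ with fresh randomness from
\[
q_j(\cdot\,|X+\sqrt v\,W^j_1),
\]
where $q_j$ is an $F$-regular kernel determined by $(U,S_1,\dots,S_{j-1})$. Put
\[
O_j=(r_j,W^j_{[0,r_j]}),\qquad T=(S_j,O_j)_{j\le J},\qquad \psi(s)=I(X;T|U,V_s),
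\]
where $V_s$ is an observation of precision $s$ with independent noise. If $vP\ge64$, then for every $a\in[0,1)$,
\begin{equation}\label{eq:key}
\psi(P)\le a^2\psi(0)+(1-a)^2\frac{JF}{2P}+\frac{10}{(vP)^{1/6}}\left(\frac{JF}P+\frac{J\mathcal E}v\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

Without its last term, \eqref{eq:key} optimized over $a$ reads $1/\psi(P)\ge1/\psi(0)+2P/(JF)$. This is how weak linear measurements of a Gaussian vector behave. \textit{Lemma}~\ref{lem:key} extends it to all bounded inputs and nonlinear processing, with an error that has no explicit dependence on $d$.

The variables $O_j$ reveal a random amount of pure noise. They deal with binning: a hashed measurement may carry information about $X$ without improving the estimate of $X$, and partial knowledge of the noise undoes the hashing. Revealing a random amount of side information is a familiar device in the study of high-dimensional measures \cite{eam}.

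\begin{proposition}[\textit{Upper bounds on capacity}]\label{prop:upper}
There are a universal $L_0$ and numbers $\kappa_L\in[1,2]$, depending only on $L$ and tending to $1$, such that the following holds. If $L\ge L_0$, $\alpha\le1$, $\tau\in[1/\ell,1]$ and $a\in[0,1)$, then
\begin{align}
\frac CK&\le\ln(1+\kappa_L\tau\Gamma)+\kappa_L\frac{(1-\tau)\alpha\Gamma}{\alpha+\tau\Gamma}+\frac{40}\ell,\label{eq:U1}\\
(1-a^2)\frac CK&\le\kappa_L\left(\tau\Gamma+(1-a)^2\frac\alpha\tau\right)+\frac{40}\ell.\label{eq:U2}
\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:upper}. The last fraction $\tau$ of the antennas is given to the decoder and serves as $V_P$.
\end{IEEEproof}

\section{Transceiver Architecture Design}\label{sec:design}
Both architectures below keep only some of the running sums active at a time, and give those sums long registers. Both use \emph{stochastic rounding with step $\Delta$}, which rounds the real and imaginary parts without bias to neighboring multiples of $\Delta$. The error has conditional mean zero and second moment at most $\Delta^2/2$. A complex variable on this grid with second moment $\sigma^2$ has entropy at most
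\begin{equation}\label{eq:entropy}
\ln\big(\pi e(\sigma^2/\Delta^2+1/6)\big),
\end{equation}
by adding uniform noise and applying the Gaussian entropy bound.

\begin{lemma}[\textit{Packing the registers}]\label{lem:pack}
Divide the block into frames of fixed length, and the frames into finitely many classes of fixed proportions. Within each class, let the users send independent i.i.d.\ frames. Let each frame be processed separately by the one-pass rule of its class, with countably valued registers. Suppose that every user has average power below one, and that after every antenna the entropies of all registers sum to less than $Kb$ per channel use. Then $C$ is at least the mutual information per channel use between the inputs and the final registers, given $\mathbf H$.
\end{lemma}
\begin{IEEEproof}
With unrestricted storage this is a memoryless multiple-access channel on groups of frames, and random codes achieve the stated sum rate \cite{ct}. Under random coding, the register contents are i.i.d.\ within each class. Fixed-length source coding therefore stores them in $e^{nKb}$ states with vanishing failure probability. A union bound over the $M$ antennas completes the proof.
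\end{IEEEproof}

\subsection{Scheduled Fixed-Point MRC}
Consider one channel use and $N=JK$ antennas, divided into $J$ groups of $K$ with channel matrices $\mathbf H_1,\dots,\mathbf H_J$. Fix $\delta\in(0,1]$. The combiner works as follows.
\begin{enumerate}
\item Round each sample with step $\delta$ and place it in a buffer.
\item When the buffer holds the vector $\hat{\mathbf z}_j$ of group $j$, round $\mathbf H_j^H\hat{\mathbf z}_j/\sqrt N$ with step $\delta/\sqrt J$, add it to an accumulator, and clear the buffer.
\item After the last group, round the accumulator with step $\delta$ and keep only this output $\mathbf o$.
\end{enumerate}

\begin{lemma}[\textit{Cost and rate of the combiner}]\label{lem:mrc}
Let $\mathbf x\sim\mathcal{CN}(0,\mathbf I_K)$ and $r=\ln(1+\rho N)+2\ln(1/\delta)+4$. The output has entropy below $Kr$. The working registers have entropy below $K(2r+\ln J)$, and below $Kr$ if $J=1$. Moreover,
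\begin{equation}\label{eq:mrc}
\frac{I(\mathbf x;\mathbf o|\mathbf H)}K\ge\max\left\{\ln(\rho N)-5,\ \ln\left(1+\frac{\rho N}{1+K\rho+1.5\delta^2}\right)\right\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\mathbf o=\sqrt{\rho/N}\,\mathbf G\mathbf x+\mathbf e$ with $\E[\mathbf e|\mathbf x,\mathbf H]=0$. Each of the three steps adds at most $\delta^2/2$ to the noise variance, so $\E|e_k|^2\le1+1.5\delta^2$. By (P4), every entry of the buffer, the accumulator and the output has second moment at most $3(1+\rho N)$. The entropy bounds follow from \eqref{eq:entropy} and $\ln(19\pi e/6)<4$. If $J=1$, the accumulator is zero while the buffer fills.

The Gaussian entropy bound applied to $\mathbf e$ gives
\[
I(\mathbf x;\mathbf o|\mathbf H)\ge\E\ln\det(\rho\mathbf G^2/N)-K\ln2.5\ge K(\ln(\rho N)-5).
\]
Also, $\mathbf o-\sqrt{\rho N}\mathbf x$ is uncorrelated with $\mathbf x$, and its entries have second moment at most $1+K\rho+1.5\delta^2$. Linear estimation of $\mathbf x$ gives the second bound.
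\end{IEEEproof}

Finished outputs occupy memory, so later channel uses have less working space. We handle this with batches of geometrically decreasing size, as \cite{wwd} does for the coordinates of a mean.

\begin{proposition}[\textit{Rate of scheduled MRC}]\label{prop:mrc}
Let $R^*=\min\{b,\ln(1+\phi\Gamma)\}$. For all parameter values, $C\ge K(R^*-13)$.
\end{proposition}
\begin{IEEEproof}
Assume $R^*>13$. Lower the SNR to the value $\rho'<\rho$ with $\ln(1+\rho'\phi M)=R^*-4$. Put
\[
p=\frac b{2b+\ell}\in[\phi/3,\phi],\qquad p_j=p(1-p)^{j-1},\quad j\ge1.
\]
Class $j$ contains a fraction $p_j$ of the channel uses. The classes are combined one after another, on disjoint sets of antennas, with $\delta=1$. A class with $p_jL\ge2$ gets $N_j=K\lfloor p_jL/2\rfloor$ antennas. All other classes are merged and processed last, on $N_j=K$ common antennas.

The classes of the first kind use at most $M/2$ antennas. If there is such a class, then $K\le M/2$. So the array is large enough. For every $j$ we have $p_jM/4\le N_j\le\phi M$, where $K\le\phi M$ because $b\ge1$. Hence $r\le R^*\le b$ in \textit{Lemma}~\ref{lem:mrc}.

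While a class $j$ of the first kind is active, a fraction $1-f$ of the channel uses is finished, where $f=(1-p)^{j-1}$. The entropy per user and channel use is then below $(1-f)b+pf(2b+\ell)=b$. For the merged class it is below $b$ because $J=1$. \textit{Lemma}~\ref{lem:pack} now gives
\[
\frac CK\ge\sum_jp_j\left(\ln\frac{\rho'p_jM}4-5\right)\ge\ln(\rho'\phi M)-6-\ln12,
\]
using $-\sum_jp_j\ln p_j\le\ln(e/p)$. Finally, $\ln(\rho'\phi M)\ge R^*-4.5$ and $\ln12<2.5$.
\end{IEEEproof}

\subsection{Tensor-Power Modulation with Decision-Directed Combining}
When accumulators are scarce, each one should measure a direction in which the signal is still uncertain. With Gaussian signaling, that uncertainty shrinks as the measurement proceeds. The following modulation keeps it nearly constant.

Let $\bt\sim\mathcal{CN}(0,\mathbf I_d/d)$. For a maximal degree $p_*$, define
\begin{equation}
\Phi(\bt)=\big(\bt^{\otimes p}/\sqrt p\big)_{p=1}^{p_*}\in\mathbb C^D,\qquad \xi(z)=\sum_{p=1}^{p_*}\frac{z^p}p,\qquad \mathcal E_0=\E|\Phi(\bt)|^2,
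\end{equation}
where $D=\sum_{p\le p_*}d^p$. Let $\mathbf A(\mathbf u)$ be the $D\times d$ Jacobian of $\Phi$. Differentiating $\Phi(\mathbf u)^H\Phi(\bt)=\xi(\mathbf u^H\bt)$ gives
\begin{equation}\label{eq:jac}
\mathbf A(\mathbf u)^H\Phi(\bt)=\xi'(\mathbf u^H\bt)\,\bt,\qquad
\mathbf A(\mathbf u)^H\mathbf A(\mathbf u)=\xi'(|\mathbf u|^2)\mathbf I+\xi''(|\mathbf u|^2)\mathbf u\mathbf u^H.
\end{equation}
Fix $\eta\in(0,1/3)$. Define the numbers $s_0=0$, $c_j=s_j/(1+s_j)$ and $s_j=s_{j-1}+\eta\,\xi'(c_{j-1})$. In round $j=1,\dots,Q$, the combiner sees $\mathbf y_j=\Phi(\bt)+\mathbf w_j/\sqrt{\eta d}$, with independent $\mathbf w_j\sim\mathcal{CN}(0,\mathbf I_D)$. Starting from $\mathbf t_0=\hat\bt_0=0$, it computes
\begin{equation}\label{eq:rec}
\mathbf t_j=\mathbf t_{j-1}+\eta\,\mathbf A(\hat\bt_{j-1})^H\mathbf y_j,\qquad \hat\bt_j=\Pi\big(\mathbf t_j/(1+s_j)\big),
\end{equation}
where $\Pi$ is the projection onto the unit ball. Each round needs only $d$ running sums, although the signal has $D$ coordinates.

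\begin{lemma}[\textit{Efficiency of the modulation}]\label{lem:tensor}
For every $\eta\in(0,1/3)$ there are $Q$, $p_*$ and $d$ such that
\begin{equation}\label{eq:eff}
-\ln\E|\hat\bt_Q-\bt|^2>(1-2\eta)\sqrt{\eta Q\mathcal E_0}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
First fix $Q$ and $p_*$, and let $d\to\infty$. With $\mathbf A=\mathbf A(\hat\bt_{j-1})$, the noise added in round $j$ is $\sqrt\eta(\mathbf A^H\mathbf A)^{1/2}\mathbf g_j$, where $\mathbf g_j\sim\mathcal{CN}(0,\mathbf I_d/d)$ is independent of $\bt$ and of the earlier rounds. We claim that
\begin{equation}\label{eq:se}
\Big|\mathbf t_j-s_j\bt-\sum_{i\le j}\sqrt{s_i-s_{i-1}}\,\mathbf g_i\Big|\to0\quad\text{in probability}.
\end{equation}
This is trivial for $j=0$. If it holds for $j-1$, the law of large numbers shows that $|\hat\bt_{j-1}|^2$ and $\hat\bt_{j-1}^H\bt$ both tend to $c_{j-1}<1$. By \eqref{eq:jac}, $(\mathbf A^H\mathbf A)^{1/2}$ equals $\xi'(|\hat\bt_{j-1}|^2)^{1/2}\mathbf I$ plus a bounded matrix of rank at most one. The latter maps $\mathbf g_j$ to a vector of mean square $O(1/d)$. So the increment in \eqref{eq:rec} is $(s_j-s_{j-1})\bt+\sqrt{s_j-s_{j-1}}\,\mathbf g_j$ up to a vanishing error. This proves \eqref{eq:se}.

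Since $|\hat\bt_Q|\le1$ and $|\bt|$ has bounded moments, we obtain
\[
\E|\hat\bt_Q-\bt|^2\to\frac1{1+s_Q},\qquad\mathcal E_0\to\xi(1)\le1+\ln p_*.
\]
Now take $p_*=\lceil(1+\eta)^Q\ln(1/\eta)\rceil$. We have $\xi'(c_j)=(1+s_j)(1-c_j^{p_*})$. Hence $1+s_j\le(1+\eta)^j$, and so $c_j^{p_*}\le e^{-p_*/(1+s_j)}\le\eta$ for $j\le Q$. It follows that
\[
\ln(1+s_Q)\ge Q\ln(1+\eta-\eta^2)\ge(1-1.5\eta)\eta Q.
\]
On the other hand, $1+\ln p_*\le\eta Q+O(1)$ for fixed $\eta$. Choose $Q$ large, and then $d$ large.
\end{IEEEproof}

\begin{proposition}[\textit{Rate of tensor-power modulation}]\label{prop:tensor}
If $\Gamma>0$ is fixed, $L\to\infty$, $\alpha\to0$ and $\liminf b>0$, then $C\ge(1-o(1))K\sqrt{\alpha\Gamma}$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:tensor}.
\end{IEEEproof}

Codes made of products of symbols go back to Sourlas \cite{sourlas}. The analysis of \eqref{eq:rec} resembles state evolution for tensor estimation \cite{rm}, and the geometric growth of $1+s_j$ recalls the scheme of Schalkwijk and Kailath \cite{sk}. Here, however, the transmitter receives no feedback.

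\section{Capacity Results and Discussion}\label{sec:results}
\subsection{Capacity Within a Constant Gap}
\begin{theorem}[\textit{Constant gap}]\label{th:gap}
There is a universal constant $c$ such that, for all $M\ge K\ge1$ and $\rho,b>0$, the capacity of \textit{Definition}~\ref{def:rx} satisfies
\begin{equation}
\left|\frac CK-\min\{b,\ \ln(1+\phi\rho M)\}\right|\le c.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower bound is \textit{Proposition}~\ref{prop:mrc}. For the upper bound, \eqref{eq:cs} suffices if $b\le1$ or $b\ge\ell$. Let $1<b<\ell$, so that $\phi=\alpha>1/\ell$. If $L<L_0$, then \eqref{eq:cs} exceeds the formula by at most $\ln(1/\phi)\le\ln\ln L_0$ per user. If $L\ge L_0$, then \eqref{eq:U1} with $\tau=\alpha$ gives $C/K\le\ln(1+2\phi\Gamma)+2+40/\ell$. Combine this with $C\le Kb$.
\end{IEEEproof}

\begin{corollary}[\textit{Gap to the cut-set bound}]\label{cor:cs}
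As $L\to\infty$, uniformly in $K$,
\begin{equation}
\sup_{\rho,b}\frac{C_{\rm cs}-C}K=\ln\ln L-\ln\ln\ln L+O(1).
\end{equation}
\end{corollary}
\begin{IEEEproof}
By (P4) and \textit{Theorem}~\ref{th:gap}, the gap per user equals $\min\{b,\ln(1+\Gamma)\}-\min\{b,\ln(1+\phi\Gamma)\}$ up to $O(1)$. Let $w$ solve $we^w=\ell$. This difference is at most $\min\{b,\ln(1/\phi)\}\le w$. It is at least $w-\ln2$ when $b=w$ and $\Gamma=e^w$. Finally, $w=\ln\ell-\ln\ln\ell+o(1)$.
\end{IEEEproof}

\subsection{Capacity Under Power Scaling}
We now fix $\Gamma=\rho M>0$ and let $L\to\infty$. Both $K$ and $b$ may vary with $L$. At full precision, the capacity per user tends to $\ln(1+\Gamma)$.

\begin{theorem}[\textit{Word-length threshold}]\label{th:threshold}
Let $\Gamma>0$ be fixed and $L\to\infty$. Then $C/K\to\ln(1+\Gamma)$ if and only if $\liminf b/\ln L\ge1$. Moreover, $C/K\to0$ if and only if $b/\ln L\to0$.
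\end{theorem}
\begin{IEEEproof}
Let $0<p<\min\{1,\liminf\alpha\}$. Transmit on a fraction $p$ of the channel uses and apply \textit{Lemma}~\ref{lem:mrc} with $J=\lfloor L\rfloor$. The entropy per user is at most $p\ell+O(1)$, which is eventually below $b$, and $K\rho\to0$. Letting $\delta\to0$ after $L\to\infty$ gives $\liminf C/K\ge p\ln(1+\Gamma)$. With \eqref{eq:cs}, this proves the first ``if''. Applied along a subsequence, it proves the second ``only if''.

Now suppose that $\alpha\le\alpha_0$ along a subsequence, where $0<\alpha_0<1$. For fixed $\tau\in(0,1]$, \eqref{eq:U1} gives, along that subsequence,
\[
\limsup\frac CK\le u(\tau):=\ln(1+\tau\Gamma)+\frac{(1-\tau)\alpha_0\Gamma}{\alpha_0+\tau\Gamma}.
\]
We have $u(1)=\ln(1+\Gamma)$ and $u'(1)=\frac{\Gamma^2(1-\alpha_0)}{(1+\Gamma)(\alpha_0+\Gamma)}>0$. So $u(\tau)<\ln(1+\Gamma)$ for some $\tau$, which proves the first ``only if''. Letting $\alpha_0\to0$ and then $\tau\to0$ proves the second ``if''.
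\end{IEEEproof}

\begin{theorem}[\textit{Exact decay}]\label{th:exact}
Let $\Gamma>0$ be fixed and $L\to\infty$. Suppose that $b=o(\ln L)$ and $\liminf b>0$, as is the case for any fixed word length. Then
\begin{equation}
C=(1+o(1))\,K\sqrt{\frac{\Gamma b}{\ln(M/K)}}\quad\text{nats per channel use}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower bound is \textit{Proposition}~\ref{prop:tensor}. For the upper bound, fix $a\in[0,1)$ and take $\tau=(1-a)\sqrt{\alpha/\Gamma}$. Since $1/\ell=o(\sqrt\alpha)$, this value eventually lies in $[1/\ell,1]$. Then \eqref{eq:U2} gives $C/K\le(2/(1+a)+o(1))\sqrt{\alpha\Gamma}$. Let $a\to1$.
\end{IEEEproof}

\subsection{Insights}
\begin{remark}[\textit{When the decay is unavoidable}]
At fixed $\rho$, $b$ and $K$, the capacity cannot decrease with $M$, since antennas may be ignored. By \textit{Proposition}~\ref{prop:mrc} it is eventually at least $K(b-13)$. So the decay at fixed SNR in \cite{fang} can be avoided. Under power scaling it cannot: \textit{Theorem}~\ref{th:exact} covers every one-pass design with a fixed total register length, including mixed-precision designs.
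\end{remark}

\begin{remark}[\textit{Uplink-downlink duality fails for capacity}]
Let $K=1$ and reverse the chain, with the channel known at both ends. The state can carry the message index itself, and each antenna can apply its maximal ratio transmission weight to the codeword. This achieves $C_{\rm cs}$. By \textit{Corollary}~\ref{cor:cs}, the downlink capacity can exceed the uplink capacity by $(1-o(1))\ln\ln M$. The asymmetry observed in \cite{fang} thus persists when both links are optimized.
\end{remark}

\begin{remark}[\textit{Role of the modulation}]
With $p_*=1$, the second architecture reduces to bursty Gaussian signaling with MRC. Its rate relative to $K\sqrt{\alpha\Gamma}$ then tends at best to $\max_s\ln(1+s)/\sqrt s\approx0.805$. The higher tensor powers recover the rest.
\end{remark}

\begin{remark}[\textit{Scope}]
The constant in \textit{Theorem}~\ref{th:gap} is not optimized. \textit{Theorems}~\ref{th:threshold} and~\ref{th:exact} are asymptotic, their proofs give slow convergence, and the tensor frames are very long. We do not claim numerical accuracy at present array sizes.
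\end{remark}

\section{Conclusions}\label{sec:con}
We have determined, within a constant per user, the sum capacity of the i.i.d.\ Rayleigh uplink with a one-pass finite-precision receiver that knows the channel. Under power scaling, the word length needed for full capacity is $\log_2(M/K)$ bits per user to first order, and at fixed word length the capacity is asymptotic to $K\sqrt{\Gamma b/\ln(M/K)}$ nats. The exact limit when $b/\ln(M/K)$ tends to a number in $(0,1)$ remains open, as does the case of several passes.

\appendices
\section{Proof of \textit{Lemma}~\ref{lem:key}}\label{app:key}
\subsection{One Stage}
Take $J=1$ and drop the index $j$. Fix $w\in(0,1/4]$ and put $\epsilon=1/(vw)$. Let $\mu^2$ be the amount by which an independent observation of precision $\epsilon$ lowers $\mmse(X|U)$. Let $D=\mmse(X|U)-\mmse(X|U,S,O)$. We prove that
\begin{equation}\label{eq:one}
I(X;S,O|U)\le\frac12\sqrt{FD}+\left(5w\sqrt F+\frac{2\sqrt{\mathcal E}}v\right)\mu+\frac\epsilon2\mu^2.
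\end{equation}

\textit{The score process.} For $r\in[0,1]$, let $\mathcal F_r=\sigma(X,U,W_{[0,r]})$. Let $q^{(r)}$ be the convolution of $q$ with $\mathcal N(0,v(1-r)\mathbf I)$, so that $\Pr(S=s|\mathcal F_r)=q^{(r)}(s|X+\sqrt vW_r)$. Define
\[
g_r=\nabla\ln q^{(r)}(S|X+\sqrt vW_r).
\]
Summing over the values of $S$ and differentiating under the convolution give
\begin{equation}\label{eq:score}
\E[g_r|\mathcal F_r]=0,\qquad g_r=\E[g_1|\mathcal F_r,S],\qquad\|g_r\|^2\le F.
\end{equation}
In particular, $g_r$ is a martingale. Conditioning on $S$ is a Doob transform. That is, given $(X,U,S)$,
\begin{equation}\label{eq:doob}
dW_r=\sqrt v\,g_r\,dr+d\tilde W_r
\end{equation}
for a standard Brownian motion $\tilde W$.

Now fix $r\in[0,1/4]$ and let $\mathcal G=\sigma(U,W_{[0,r]})$. For $t\in[0,1]$, put
\[
Y_t=tX+\sqrt v(W_{r+wt}-W_r),\qquad m_t=\E[X|\mathcal G,Y_{[0,t]}]=\E[X|U,Y_t],\qquad\gamma_t=g_{r+wt}.
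\]
The vector $Y_1$ is equivalent to an observation of precision $\epsilon$, so $\|m_1-m_t\|\le\|m_1-m_0\|=\mu$. The input of $q$ equals $\sqrt vW_r+Y_1+\sqrt v(W_1-W_{r+w})$. Hence $X$ and $S$ are independent given $(\mathcal G,Y)$, and $\E[X|\mathcal G,S,Y]=m_1$.

\textit{Step 1: A first bound.} By this conditional independence,
\[
I(X;S|\mathcal G)=I(X;Y|\mathcal G)-I(X;Y|\mathcal G,S).
\]
We apply (P1) to both terms. In the first, the drift of $Y$ is $X$. In the second, it is $\varphi_t=X+\gamma_t/\epsilon$ by \eqref{eq:doob}. Let $\hat\varphi_t=\E[\varphi_t|\mathcal G,S,Y_{[0,t]}]$. By \eqref{eq:score}, $\gamma_t$ is orthogonal to $X$ and to $m_t$. Therefore
\[
\|\varphi_t-\hat\varphi_t\|^2=\|X-m_t\|^2+\epsilon^{-2}\|\gamma_t\|^2-\|\hat\varphi_t-m_t\|^2.
\]
Moreover, $\hat\varphi_t-m_t$ is a conditional expectation of $m_1-m_t+\gamma_t/\epsilon$. Jensen's inequality gives
\begin{equation}\label{eq:s1}
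I(X;S|\mathcal G)=\frac\epsilon2\int_0^1\left(\|\hat\varphi_t-m_t\|^2-\frac{\|\gamma_t\|^2}{\epsilon^2}\right)dt\le\int_0^1\langle\gamma_t,m_1\rangle\,dt+\frac\epsilon2\mu^2.
\end{equation}

\textit{Step 2: The integrand is nearly linear in $t$.} Write $\E_t=\E[\,\cdot\,|\mathcal F_{r+wt}]$ and $\zeta_t=m_1-\E_tm_1$. Since $m_0$ is $\mathcal F_r$-measurable, $\|\zeta_t\|\le\mu$. By \eqref{eq:score},
\begin{equation}\label{eq:split}
\langle\gamma_t,m_1\rangle=\langle\gamma_t-\gamma_0,\zeta_t\rangle+\langle\gamma_0,m_1\rangle-\langle\gamma_0,\E_tm_1\rangle.
\end{equation}
Condition on $\mathcal F_{r+wt}$. Then $\zeta_t$ is a centered function of $W_{r+w}-W_{r+wt}$. Also, $\gamma_t-\gamma_0$ is a function of $S$, so $\E[\gamma_t-\gamma_0|\mathcal F_1]$ is a function of $W_1-W_{r+wt}$. The two increments have correlation at most $\sqrt{2w}$. By (P3) and the martingale property,
\begin{equation}\label{eq:s2a}
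|\langle\gamma_t-\gamma_0,\zeta_t\rangle|\le\sqrt{2w}\,\|g_{r+w}-g_r\|\,\mu.
\end{equation}

Next condition on $\mathcal F_r$. Then $\E[\gamma_0|\mathcal F_1]$ is a centered function of the standardized increment $W_1-W_r$, and $m_1$ is a function of the standardized increment $W_{r+w}-W_r$. Let $\lambda_p$ be the Gaussian inner product of the Hermite components of degree $p$ of these two functions, averaged over $\mathcal F_r$. Then $\lambda_0=0$, and $\sum_{p\ge1}|\lambda_p|\le\|\gamma_0\|\|\zeta_0\|\le\sqrt F\mu$.

Put $\varrho=\sqrt{w/(1-r)}$. The increment $W_{r+wt}-W_r$ has correlations $\varrho\sqrt t$ and $\sqrt t$ with the two increments above. So (P3) gives $\langle\gamma_0,\E_tm_1\rangle=\sum_{p\ge1}(t\varrho)^p\lambda_p$. Comparing this with the case $t=1$, the terms with $p=1$ cancel, and
\begin{equation}\label{eq:s2b}
|\langle\gamma_0,\E_tm_1\rangle-t\langle\gamma_0,m_1\rangle|\le\varrho^2\sqrt F\mu\le2w\sqrt F\mu.
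\end{equation}
Substituting \eqref{eq:s2a} and \eqref{eq:s2b} into \eqref{eq:split} and integrating, we get
\begin{equation}\label{eq:s2}
\int_0^1\langle\gamma_t,m_1\rangle\,dt\le\frac12\langle g_r,m_1\rangle+\left(2w\sqrt F+\sqrt{2w}\,\|g_{r+w}-g_r\|\right)\mu.
\end{equation}

\textit{Step 3: Relation to the estimate of $X$.} Let $\bar g_r=\E[g_r|\mathcal G,S]$ and
\[
\Delta_r=\E[X|\mathcal G,S]-m_0=\E[m_1-m_0|\mathcal G,S].
\]
Since $\langle g_r,m_0\rangle=0$,
\begin{equation}\label{eq:s3}
\langle g_r,m_1\rangle=\langle\bar g_r,\Delta_r\rangle+\langle g_r-\bar g_r,m_1-m_0\rangle\le\sqrt F\|\Delta_r\|+\|g_r-\bar g_r\|\,\mu.
\end{equation}

\textit{Step 4: Averaging over $r\in[0,1/4]$.} The number $\mu$ does not depend on $r$. The average of $I(X;S|\mathcal G)$ is $I(X;S,O|U)$, and the average of $\|\Delta_r\|^2$ is $D$. We have $\|g_{r+w}-g_r\|^2=\|g_{r+w}\|^2-\|g_r\|^2$, whose average is at most $4wF$. Finally, \eqref{eq:doob}, (P1), data processing and (P2) give
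\[
\frac v2\int_0^{1/4}\|g_r-\bar g_r\|^2dr=I(X;W_{[0,1/4]}|U,S)\le I\big(X;X+\sqrt v(W_1-W_{1/4})\,\big|\,U\big)\le\frac{2\mathcal E}{3v}.
\]
So the average of $\|g_r-\bar g_r\|^2$ is at most $16\mathcal E/(3v^2)$. Combining \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} with the Cauchy--Schwarz inequality proves \eqref{eq:one}.

\subsection{All Stages}
Choose $w=(vP)^{-1/3}\le1/4$. Apply \eqref{eq:one} to stage $j$ with the side information $(U,V_s,(S_i,O_i)_{i<j})$. The bound $\mathcal E$ on the estimation error remains valid. Call the resulting quantities $D_j(s)$ and $\mu_j(s)$, and let $e(s)$ be the sum over $j$ of the terms of \eqref{eq:one} that contain $\mu$.

We have $\psi(s)=\psi(0)-I(X;V_s|U)+I(X;V_s|U,T)$. By (P2) and telescoping, $\sum_jD_j(s)=-2\psi'(s)$. The chain rule and the inequality of arithmetic and geometric means now give, for every $y>0$,
\begin{equation}\label{eq:ode}
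\psi(s)\le\frac{JF}{4y}-\frac y2\psi'(s)+e(s).
\end{equation}

Next, $\mu_j(s)^2$ is the decrease between $s$ and $s+\epsilon$ of a nonincreasing function with values in $[0,\mathcal E]$. Its average over $s\in[0,P]$ is thus at most $\epsilon\mathcal E/P=w^2\mathcal E$. Since $w^2\sqrt{F\mathcal E}=\sqrt w\sqrt{(F/P)(\mathcal E/v)}$, the average $\bar e$ of $e$ satisfies
\[
\bar e\le J\left(5w^2\sqrt{F\mathcal E}+\frac{5w\mathcal E}{2v}\right)\le5\sqrt w\left(\frac{JF}P+\frac{J\mathcal E}v\right).
\]
Take $y=s+aP/(1-a)$ in \eqref{eq:ode}. Then $(y^2\psi)'\le JF/2+2ye$. Integrating over $[0,P]$ and dividing by $P^2/(1-a)^2$ gives
\[
\psi(P)\le a^2\psi(0)+(1-a)^2\frac{JF}{2P}+2\bar e,
\]
which proves \eqref{eq:key}.

\section{Proof of \textit{Proposition}~\ref{prop:upper}}\label{app:upper}
In this appendix, every $o(1)$ refers to $L\to\infty$ and is uniform in all other parameters. Fix a code and a receiver.

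\textit{Step 1: Removing the fading.} Put $g=\lceil\ell^3\rceil$. Divide the array into $\tilde L=\lceil L/g\rceil$ consecutive \emph{nodes} of $gK$ antennas, adding unused antennas if necessary. Let $\Lambda=(1+1/\ell)gK$, so that $\rho\Lambda\tilde L=(1+o(1))\Gamma$.

Consider one channel use. Let $\mathbf H_i$ be the channel to node $i$, and define
\[
\mathbf D_i=(\mathbf H_i^H\mathbf H_i-\Lambda\mathbf I)_+,\qquad
\mathbf B_i=\begin{bmatrix}\sqrt\Lambda\,\mathbf I\\ \mathbf D_i^{1/2}\end{bmatrix},\qquad
\mathbf C_i=\mathbf H_i(\mathbf B_i^H\mathbf B_i)^{-1}\mathbf B_i^H.
\]
Then $\mathbf C_i\mathbf B_i=\mathbf H_i$. Also $\mathbf C_i\mathbf C_i^H\preceq\mathbf I$, because $\mathbf H_i^H\mathbf H_i\preceq\mathbf B_i^H\mathbf B_i$. So the samples of the node can be generated from $\sqrt\rho\,\mathbf B_i\mathbf x+\mathcal{CN}(0,\mathbf I)$ by applying $\mathbf C_i$ and adding auxiliary Gaussian noise of covariance $\mathbf I-\mathbf C_i\mathbf C_i^H$. We call the upper half of this vector the \emph{main} observation and the lower half the \emph{excess} observation. Unitary invariance, (P4) and the inequality $(x-c)_+\le x^2/(4c)$ with $c=gK/\ell$ give
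\begin{equation}\label{eq:excess}
\E\mathbf D_i\preceq(K\ell/4)\,\mathbf I.
\end{equation}

Let $d=2nK$, and let $X\in\mathbb R^d$ collect the real and imaginary parts of $\sqrt{2\rho\Lambda}\,\mathbf x[t]$ over all $t$. Then $|X|^2\le d\rho\Lambda$. After scaling, the main observation of node $i$ is $X+Z_i$ with $Z_i\sim\mathcal N(0,\mathbf I_d)$.

Let $U$ consist of $\mathbf H$, $\omega$, the auxiliary noise, all excess observations, and one additional observation of $X$ of precision $\tilde L/\ell^2$. The $Z_i$ are independent of $(X,U)$, and $\mmse(X|U)\le\mathcal E:=d\ell^2/\tilde L$. Given $U$, the state after node $i$ is a deterministic function of the previous state and $X+Z_i$.

\textit{Step 2: Forming the stages.} Put
\[
k=\lfloor\tilde L/\ell^{26}\rfloor,\qquad J=\lfloor(1-\tau)\tilde L/k\rfloor,\qquad P=\tilde L-Jk,\qquad\theta=1/\ell,\qquad v=\theta/k.
\]
Then $\tau\tilde L\le P\le(1+o(1))\tau\tilde L$ and $vP\ge\ell^{24}$. The first $Jk$ nodes form $J$ stages of $k$ nodes, and we now write $S_j$ for the state after stage $j$. The sum of the last $P$ main observations is a sufficient statistic for them. It is our $V_P$.

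Within stage $j$, write $Z_i=\sqrt{1-\theta}Z_i'+\sqrt\theta Z_i''$ with independent standard Gaussian vectors. Let $\bar Z$ be the mean of the $k$ vectors $Z_i''$. The inputs of the stage are
\[
y+\sqrt\theta(Z_i''-\bar Z)+\sqrt{1-\theta}Z_i',\qquad\text{where } y=X+\sqrt\theta\bar Z.
\]
We may write $\sqrt\theta\bar Z=\sqrt vW_1^j$ for a Brownian motion $W^j$ that is independent of the residuals $Z_i''-\bar Z$ and of the $Z_i'$.

Let $q_j(\cdot|y)$ be the law of $S_j$ for given $y$, $U$ and $S_{j-1}$. Each $q_j(s|\cdot)$ is a Gaussian convolution. It is therefore either identically zero, in which case we discard $s$, or positive and smooth with bounded derivatives. If the residuals are also fixed, the score with respect to $y$ is $(1-\theta)^{-1/2}\E[\sum_iZ_i'|S_j]$. The score of $q_j$ is a conditional expectation of this one. Apply \textit{Lemma}~\ref{lem:fisher} with $A=nKb$ and $h=\lceil k/\ell\rceil$. Since $\ln h\sim\ell$, the kernel $q_j$ is $F$-regular with
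\[
F=\frac{db(k+h)}{(1-\theta)\ln h}=(1+o(1))\,d\alpha k.
\]

For large $L$ we have $JF/P\le2d\ell$ and $J\mathcal E/v\le d\ell^3$. The last term of \eqref{eq:key} is therefore at most $20d/\ell$, and \textit{Lemma}~\ref{lem:key} yields
\begin{equation}\label{eq:psiP}
\frac{\psi(P)}{nK}\le a^2\frac{\psi(0)}{nK}+(1+o(1))(1-a)^2\frac{(1-\tau)\alpha}\tau+\frac{40}\ell.
\end{equation}
This is trivially true also when $J=0$.

\textit{Step 3: Cost of the side information.} Given $\mathbf H$, the pair $(U,V_P)$ is a linear Gaussian observation of each $\mathbf x[t]$, with Gram matrix
\[
\rho\Lambda(P+\tilde L/\ell^2)\mathbf I+\rho\sum_i\mathbf D_i[t].
\]
By \eqref{eq:excess} and $\tau\ge1/\ell$, the mean of this matrix is at most $(1+o(1))\tau\Gamma\,\mathbf I$. The inputs are independent of $\mathbf H$ and have total energy at most $nK$. The Gaussian entropy bound, the inequality $\ln\det(\mathbf I+\mathbf M)\le K\ln(1+\tr\mathbf M/K)$ for $K\times K$ matrices $\mathbf M\succeq0$, and Jensen's inequality give
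\begin{equation}\label{eq:side}
I(X;U,V_P)\le nK\ln\big(1+(1+o(1))\tau\Gamma\big).
\end{equation}

\textit{Step 4: Conclusion.} The input of the decoder can be generated from $(U,V_P,T)$ and independent randomness. By Fano's inequality, it suffices to bound
\[
I_*:=I(X;U,V_P,T)=I(X;U,V_P)+\psi(P).
\]
We bound $\psi(0)$ in \eqref{eq:psiP} in two ways.

First, $T$ can be generated from $U$, the $Jk$ vectors $X+\sqrt{1-\theta}Z_i'$, and independent randomness. By (P2),
\[
\psi(0)\le\frac{Jk\,d\rho\Lambda}{2(1-\theta)}\le(1+o(1))\,nK(1-\tau)\Gamma.
\]
Using this in \eqref{eq:psiP} with $a=\alpha/(\alpha+\tau\Gamma)$, and adding \eqref{eq:side}, proves \eqref{eq:U1}.

Second, $\psi(0)\le I_*<\infty$. Using this in \eqref{eq:psiP}, adding \eqref{eq:side}, and moving $a^2I_*$ to the left proves \eqref{eq:U2}.

\section{Proof of \textit{Proposition}~\ref{prop:tensor}}\label{app:tensor}
Fix $\eta$, and take $Q,p_*,d$ from \textit{Lemma}~\ref{lem:tensor}. Fix also $\delta\in(0,1]$. Implied constants may depend on these parameters, but not on $L$, $K$ or $b$. Put
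\[
\beta=\left\lceil\sqrt{\frac\Gamma{\alpha\eta Q\mathcal E_0}}\,\right\rceil,\qquad\nu=\frac{(1-\eta)\alpha\beta}d,\qquad J=\left\lfloor\frac L{\beta Q}\right\rfloor,\qquad N=JK,\qquad\sigma^2=\frac{\eta d}{\rho N}.
\]
The hypotheses give $\beta\to\infty$, $\beta=O(\sqrt\ell)$, $J\to\infty$ and $\nu=O(\sqrt\alpha)\to0$.

\textit{Transmission.} The block contains $\lfloor\nu n\rfloor$ frames of $D$ channel uses and is otherwise silent. The frames fit, since $\nu D\to0$. In each frame, user $k$ sends $\sigma\Phi(\bt_k)$, with independent $\bt_k$. Since $\rho N\sim\Gamma/(\beta Q)$, the average power $\nu\sigma^2\mathcal E_0$ tends to $1-\eta$.

\textit{Reception.} Divide the frames into $\beta$ equal classes. Each class gets its own $Q$ consecutive segments of $N$ antennas, one per round. The samples are rounded with step $\delta$. For user $k$, let $\tilde{\mathbf y}_j\in\mathbb C^D$ have the entries
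\[
\tilde y_j[t]=\frac1{\sqrt\rho\,\sigma N}\sum_{m\in\text{segment }j}h_{mk}^*[t]\,\hat z_m[t],
\]
where $t$ runs over the frame. The receiver runs \eqref{eq:rec} on $\tilde{\mathbf y}_j$, without ever storing this vector. It buffers the samples of $K$ antennas. For each user, it then rounds their contribution to $\eta\mathbf A(\hat\bt_{j-1})^H\tilde{\mathbf y}_j$ with step $\delta/\sqrt J$ and adds it to a $d$-dimensional accumulator. At the end of the round it stores $\mathbf t_j$, rounded with step $\delta$. This stored value determines $\hat\bt_j$.

\textit{Word length.} The matrix $\mathbf A$ is bounded on the unit ball, and $K\rho\sigma^2=\eta d/J$. With (P4), this shows that every register entry has second moment $O(1)$. By \eqref{eq:entropy}, an active frame costs at most $d\ln J+O(1)$ per user, and a finished frame costs $O(1)$. Only one class is active at a time. The entropy per user and channel use is thus at most
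\[
\frac\nu\beta\,d\ell+O(\nu)=(1-\eta)b+o(1),
\]
which is below $b$ for large $L$.

\textit{Accuracy.} The thermal noise in $\tilde y_j[t]$ equals $(|\mathbf h_k|/\sqrt N)\,w_j[t]/\sqrt{\eta d}$, where $\mathbf h_k$ is the channel from user $k$ to the segment at time $t$. The $w_j[t]$ are independent $\mathcal{CN}(0,1)$ variables, independent of $\bt_k$. Define $\mathbf y_j$ with this noise. By (P4), $\tilde{\mathbf y}_j-\mathbf y_j$ has mean square $O(1/J+\delta^2)$, with a constant independent of $\delta$. The rounding errors in the accumulator and in $\mathbf t_j$ are martingale differences, with total mean square at most $d\delta^2$ per round.

The final estimate is a bounded continuous function of the $\mathbf y_j$ and of these errors, and the law of $(\bt_k,\mathbf y_1,\dots,\mathbf y_Q)$ is fixed. Hence its mean square error tends to that of the ideal recursion as $J\to\infty$ and $\delta\to0$. We can therefore fix $\delta$ so that the strict inequality \eqref{eq:eff} holds for every user once $L$ is large.

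\textit{Rate.} For each user, the Gaussian entropy bound gives $I(\bt;\hat\bt_Q)\ge-d\ln\E|\hat\bt_Q-\bt|^2$. The users are independent, so the total mutual information per frame is at least the sum of these terms. By \textit{Lemma}~\ref{lem:pack},
\[
\frac CK\ge\nu d\,(1-2\eta)\sqrt{\eta Q\mathcal E_0}\ge(1-\eta)(1-2\eta)\sqrt{\alpha\Gamma}.
\]
Since $\eta$ is arbitrary, the proposition follows.

\end{document}
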